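# Feasibility sequences in capacitated undirected networks and in matroids

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that the paths from the sources of a network to its destinations are listed once and for all, and that flow is sent greedily along each path in turn and never withdrawn. We determine the undirected networks in which some list yields a feasible flow for *every* feasible choice of supplies, demands and capacities. Join a new vertex $s$ to the sources and a new vertex $t$ to the destinations, and add the edge $st$. A good list exists if and only if no subdivision of $K_{3,3}$ contains $st$. In that case one explicit list, which puts the least separating paths first, always works. These networks can be recognized in linear time, and each feasibility problem on them can be solved in linear time.

The characterization extends to flows through an element $\ell$ of an arbitrary matroid: a good list exists if and only if $\ell$ lies in no minor isomorphic to $U_{2,4}$, $F_7^*$ or $M(K_{3,3})$. For directed networks with nonnegative costs, we characterize the lists that always give feasible, or always optimal, flows by a condition of Monge type. In that generality we do not determine when such a list exists.

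*Keywords.* Network flow, greedy algorithms, Monge sequences, planar graphs, excluded minors, matroid ports.

## 1. Introduction

The simplest way to solve a flow problem is to choose a path, send as much as possible along it, and repeat. In general this fails, because an early path may block later ones. Augmenting path algorithms therefore allow flow to be withdrawn. We ask when withdrawal can be avoided by ordering the paths in advance, before any supplies, demands or capacities are known. An order which always leads to a feasible solution, when there is one, is called a *feasibility sequence*. An order which always leads to an optimal solution is called an *optimality sequence*.

Without capacities the question is well understood. Hoffman [12] characterized the optimality sequences of transportation problems by the Monge condition, and Alon et al. [2] showed how to construct them. Adler, Hoffman and Shamir [1] proved that a transportation graph has a feasibility sequence exactly when it is chordal bipartite, and they treated general uncapacitated networks as well. The first open question in their paper asks for a corresponding theory with capacities.

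With capacities, two classical positive results are known. If the source and the sink lie on a common face of a planar network, the uppermost path algorithm of Ford and Fulkerson [8] finds a maximum flow without withdrawals. By planar duality it is a shortest path algorithm [10]. In series-parallel networks, taking the cheapest path first is optimal for all costs, and Bein, Brucker and Tamir [3] showed that this property characterizes them among acyclic networks.

The planar result is usually explained by a lattice structure on the paths, as are many other greedy algorithms for linear programs (see [7, 13]). The work closest to ours is that of Matuschke and Peis [17]. They proved that the paths can be ordered as a consecutive submodular lattice only if the network remains planar when the edge from source to sink is added. This determines the scope of the lattice method, but not that of the greedy algorithm, which turns out to be larger. In another direction, Seymour [20] proved that the integral max-flow min-cut theorem holds at an element of a matroid exactly when that element lies in no $U_{2,4}$ or $F_7^*$ minor. We show that greedy solvability requires exactly one further excluded minor.

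Our results are as follows. Throughout, every arc has a capacity, and the capacities vary together with the supplies and demands.

- In Section 3 we characterize the feasibility and optimality sequences of any directed network with nonnegative costs. Each condition involves at most three paths.
- In Section 4 we prove that an undirected network has a feasibility sequence if and only if no subdivision of $K_{3,3}$ contains the added edge $st$. A single rule, which refers to no embedding, produces a sequence whenever one exists. If none exists, then every order ships only half of the supply in some feasible problem.
- In Section 5 we describe these undirected networks by a decomposition into planar parts. This gives linear time algorithms for recognizing them and for solving feasibility problems on them.
- In Section 6 we prove the corresponding theorem for all matroids, and deduce it for totally unimodular programs with symmetric bounds.

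Rerouting a path so that a component of its complement grows is an idea from the study of nonseparating cycles, due to Tutte [23] (see also Thomassen and Toft [22]). Section 6 also uses Tutte's view of the bridges of a circuit in a binary matroid [24]. We use these ideas to construct one order that is valid in all subnetworks at once.

## 2. Preliminaries

A *network* is a directed graph $G=(V,E)$ with a set $V^+$ of sources and a set $V^-$ of destinations. The two sets may overlap. Put $N=|V|$ and $e=|E|$. Let $C\ge0$ be the arc costs and $U\ge 0$ the arc capacities. Let $a,b\ge 0$ be supplies and demands, which vanish outside $V^+$ and $V^-$ respectively. We consider the problem

$$
\begin{aligned}
\min\quad &\sum_{(i,j)\in E}C_{ij}x_{ij},\\
\text{s.t.}\quad &\sum_{j}x_{ij}-\sum_{k}x_{ki}=a_i-b_i, && i\in V,\\
&0\le x_{ij}\le U_{ij}, &&(i,j)\in E.
\end{aligned}
$$

The *extended network* $\hat G$ has two more vertices, $s$ and $t$. It has an arc $(s,i)$ of capacity $a_i$ for each source $i$, and an arc $(j,t)$ of capacity $b_j$ for each destination $j$. These arcs have cost zero. Feasible solutions correspond to flows in $\hat G$ that saturate all arcs at $s$ and $t$. From now on $U$ denotes the capacities of all arcs of $\hat G$.

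A *route* is a simple directed path from $s$ to $t$ in $\hat G$. For a path $P$, we write $\chi_P$ for its incidence vector, $C(P)$ for its cost, and $P[p,q]$ for its subpath from $p$ to $q$. We write $p<q$ if $p$ comes before $q$ on $P$. Given a permutation $S$ of the routes, the greedy algorithm starts from $x=0$ and proceeds as follows.

> **Algorithm GREEDY($S$);**
> **begin**
> &emsp;**for** each route $P$, in the order $S$, **do**
> &emsp;&emsp;$\delta\leftarrow$ the minimum of $U$ on $P$;
> &emsp;&emsp;$x\leftarrow x+\delta\chi_P$; $\;U\leftarrow U-\delta\chi_P$
> **end**

We call $S$ a *feasibility sequence* if the output is feasible whenever the supplies, demands and capacities admit a feasible solution. We call $S$ an *optimality sequence* for $C$ if the output is optimal in all these cases. With one source and one destination, a feasibility sequence is the same thing as an order that always produces a maximum flow when the supply and the demand are unlimited.

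The network is *undirected* if $(j,i)\in E$ whenever $(i,j)\in E$. The two directions have separate capacities. The variant in which they share one capacity is a special case of Section 6, and has the same answer.

## 3. Monge sequences with capacities

An *ear* of a route $P$ is a directed path $A$ from a vertex $p$ of $P$ to a later vertex $q$ of $P$, which shares no other vertex and no arc with $P$. The ear is *inner* if $p\ne s$ and $q\ne t$. Replacing $P[p,q]$ by $A$ gives a route, denoted by $P^A$.

Two vertex-disjoint ears $A$ and $B$ *cross* if $A$ goes from $p_1$ to $p_3$ and $B$ goes from $p_2$ to $p_4$, where $p_1<p_2<p_3<p_4$. Their union with $P$ is the Wheatstone bridge, whose absence characterizes series-parallel networks [6].

Call $S$ a *Monge sequence* if every route $P$ satisfies the following conditions:

(1) If $A$ and $B$ are crossing ears of $P$, then $P$ does not precede both $P^A$ and $P^B$.

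(2) If $A$ is an inner ear of $P$ and $P$ precedes $P^A$, then $C(P)\le C(P^A)$.

In a transportation network, (1) says that $(i,j)$ does not precede both $(i,l)$ and $(k,j)$. In [1] this is required only when $(k,l)$ is inadmissible. Here the exemption disappears, since $(k,l)$ may have capacity zero.

**Lemma 3.1.** *Let $P$ be a route in a subgraph $H$ of $\hat G$, and let $p<q$ be vertices of $P$. If $H$ contains vertex-disjoint paths from $s$ to $q$ and from $p$ to $t$, then $P$ has crossing ears in $H$.*

**Proof.** Call the two paths $Q$ and $R$ respectively, and let $r$ be the first vertex of $P$ that lies on $R$. Then $s<r<q$, and $Q$ avoids $r$. Hence $Q$ contains an ear from some $p_1<r$ to some $p_3>r$. The path $R[r,t]$ avoids $p_3$, so it contains an ear from some $p_2<p_3$ to some $p_4>p_3$. By the choice of $r$ we have $p_2\ge r>p_1$. Thus the two ears cross. □

**Theorem 3.2.** *In any network, $S$ is a feasibility sequence if and only if it satisfies* (1). *For nonnegative costs, $S$ is an optimality sequence if and only if it is a Monge sequence. If* (1) *fails, there is a feasible problem with total supply $2$ in which* GREEDY($S$) *ships only $1$.*

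**Proof.** Suppose that $P$, $A$ and $B$ violate (1). Give capacity $2$ to the arcs of $P[s,p_1]$ and $P[p_4,t]$, capacity $1$ to the other arcs of $P\cup A\cup B$, and capacity $0$ to all remaining arcs. This also fixes the supplies and demands, and $\chi_{P^A}+\chi_{P^B}$ is a feasible solution. The only usable routes are $P$, $P^A$ and $P^B$. The algorithm sends one unit along $P$, which blocks the other two.

If $P$ and $A$ violate (2), give capacity $1$ to the arcs of $P\cup A$ and $0$ to the others. The algorithm sends the single unit of supply along $P$, although $P^A$ is cheaper.

Conversely, let $S$ be a Monge sequence. It is enough to prove optimality, since feasibility is the case $C=0$. Consider a step at which the remaining problem is feasible and a route $P$ receives $\delta>0$. We claim that the remaining problem has an optimal solution $f\ge\delta\chi_P$. If so, the step preserves feasibility and lowers the optimal cost by exactly $\delta C(P)$. At the end all routes are blocked and the remaining problem is still feasible, so no supply or demand is left. Hence the claim implies the theorem.

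Let $H$ consist of the arcs whose remaining capacity is positive. All earlier routes are blocked, so $P$ is the first route contained in $H$. By (1), $P$ has no crossing ears in $H$. Moreover,

$$C(W)\ge C(P[p,q])\tag{3}$$

for every path $W$ in $H$ from $p$ to $q$, where $s<p<q<t$. To see this, put $\pi(v)=C(P[s,v])$ and cut $W$ at the vertices of $P$. Each part is an arc of $P$, an inner ear, or a path leading back to an earlier vertex. By (2) and $C\ge0$, each part costs at least the increase of $\pi$ between its ends. Summing gives (3).

Choose an optimal solution $f$ whose minimum value $\theta$ on $P$ is as large as possible, and suppose that $\theta<\delta$. Put $g=f-\theta\chi_P$. By cancelling cycles we may assume that the support of $g$ is acyclic. The flow $g$ is positive on the first and last arcs of $P$, because $f$ saturates them.

Let $P[p,q]$ be a maximal subpath on which $g$ vanishes. Then $g$ enters $p$ and leaves $q$. Its support therefore contains a path from $p$ to $t$ and a path from $s$ to $q$. By Lemma 3.1 these paths meet, so the support contains a path $W$ from $p$ to $q$.

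Move a small amount $\varepsilon>0$ of flow from $W$ to $P[p,q]$, doing so for all the maximal subpaths at once. Flow increases only on arcs that carried $\theta<\delta$, and it is unchanged on the arcs at $s$ and $t$. The new solution is therefore feasible, and by (3) it is optimal. For small $\varepsilon$ it exceeds $\theta$ on every arc of $P$, contrary to the choice of $f$. □

## 4. Undirected networks

In this section and the next, the network is undirected. We regard $\hat G$ as a simple undirected graph, whose paths from $s$ to $t$ are the routes.

A *crown* consists of a cycle $Z$ and two connected vertex sets $X\ni s$ and $Y\ni t$ such that:

- $X$, $Y$ and $Z$ are pairwise disjoint;
- there are distinct vertices $z_1,z_2,z_3,z_4$, in this order on $Z$, where $z_1,z_3$ have neighbors in $X$ and $z_2,z_4$ have neighbors in $Y$.

The simplest example is a cycle on which two sources alternate with two destinations.

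Contracting $X$ and $Y$ shows that a crown gives a $K_{3,3}$ minor of $\hat G+st$ with $st$ as one of its edges. Since $K_{3,3}$ is cubic, such a minor gives a subdivision of $K_{3,3}$ containing $st$. Conversely, such a subdivision gives a crown, whose cycle passes through the four branch vertices outside the branch path containing $st$. We use these three descriptions interchangeably.

For a finite set $K$ put $w(K)=3^{|K|}-1$. Then $w(\emptyset)=0$, and $w(K\cup K')\ge w(K)+w(K')$ for disjoint sets. For a route $P$ define

$$\Phi(P)=\sum_K w(K),$$

where $K$ ranges over the vertex sets of the components of $\hat G-V(P)$. Thus $\Phi$ favors routes that leave large connected parts of the graph untouched.

**Theorem 4.1.** *For an undirected network the following are equivalent:*

(a) *The network has a feasibility sequence.*

(b) *It has no crown; that is, no subdivision of $K_{3,3}$ in $\hat G+st$ contains $st$.*

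(c) *Every ordering of the routes by nonincreasing $\Phi$ is a feasibility sequence.*

**Proof.** Clearly (c) implies (a).

Suppose that there is a crown. Through $X$, choose paths from $s$ to $z_1$ and to $z_3$ which coincide up to a vertex $x\in X$ and are disjoint afterwards. Through $Y$, choose paths from $z_2$ and from $z_4$ to $t$ which are disjoint until they merge at a vertex $y\in Y$. Together with the four segments of $Z$, these give routes $P_{ij}$ through $z_i$ and $z_j$, for $i\in\{1,3\}$ and $j\in\{2,4\}$.

Given any order, we may assume by symmetry that $P_{12}$ is the first of these four routes. It has an ear from $x$ through $z_3$ to $z_2$, and an ear from $z_1$ through $z_4$ to $y$. These ears cross, and they give the later routes $P_{32}$ and $P_{14}$. So (1) fails. By Theorem 3.2, (a) implies (b).

Now assume (b). Let $A$ and $B$ be crossing ears of a route $P$, with ends $p_1<p_2<p_3<p_4$ as before. By Theorem 3.2, it suffices to prove

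$$\max\{\Phi(P^A),\Phi(P^B)\}>\Phi(P).\tag{4}$$

Let $K_A$ be the component of $\hat G-V(P)$ containing the interior of $A$, with $K_A=\emptyset$ if $A$ is a single edge. Define $K_B$ in the same way.

We claim that $K_A$ and $K_B$ are disjoint. Otherwise, let $W$ be a shortest path in their common component from the interior of $A$ to the interior of $B$. Let its ends be $q\in A$ and $r\in B$. Then

$$Z=P[p_2,p_3]\cup A[q,p_3]\cup W\cup B[p_2,r]$$

is a cycle through $p_2,p_3,q,r$ in this order. Let $X$ consist of the vertices of $P[s,p_2]\cup A[p_1,q]$ other than $p_2$ and $q$. Let $Y$ consist of the vertices of $P[p_3,t]\cup B[r,p_4]$ other than $p_3$ and $r$. Then $Z$, $X$ and $Y$ form a crown, contrary to (b).

Suppose that $|K_A|\le|K_B|$. The route $P^A$ avoids every component of $\hat G-V(P)$ other than $K_A$. It also avoids $p_2$, and $K_B\cup\{p_2\}$ is connected. By the superadditivity of $w$,

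$$
\Phi(P^A)-\Phi(P)\ \ge\ w(K_B\cup\{p_2\})-w(K_B)-w(K_A)\ =\ 2\cdot3^{|K_B|}-3^{|K_A|}+1\ >\ 0.\tag{5}
$$

If $|K_B|<|K_A|$, the same argument applies to $P^B$ and $K_A\cup\{p_3\}$. This proves (4). □

The theorem contains that of Ford and Fulkerson, since a planar graph $\hat G+st$ has no subdivision of $K_{3,3}$ at all. It also covers networks which, by [17], have no consecutive submodular path lattice. One example is $\hat G+st=K_5$. Others come from trees $G$ with arbitrary sources and destinations, for which $\hat G$ may contain a subdivision of $K_{3,n}$ with $n$ as large as we please.

Following [1], one may also ask for a single order of all the paths of $G$ that works for every choice of sources and destinations. Call it a *feasibility supersequence*.

**Corollary 4.2.** *An undirected graph, with variable capacities, has a feasibility supersequence if and only if it has no cycle of length four or more.*

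**Proof.** On such a cycle we can place two sources and two destinations alternately, which gives a crown. If there is no such cycle, apply Theorem 4.1 with $V^+=V^-=V$. □

## 5. Graph theoretic connections

We now describe the networks without crowns. The following lemma is a routine fact about Kuratowski subgraphs through a given edge (see [21] for related results).

**Lemma 5.1.** *Let $st$ be an edge of a simple 3-connected graph $J$. If no subdivision of $K_{3,3}$ in $J$ contains $st$, then $J/st$ has no $K_{3,3}$ minor.*

**Proof.** Otherwise $J/st$ contains a subdivision of $K_{3,3}$. Its degrees are at most three, so it lifts to a subdivision $\Sigma$ in $J$ which either contains $st$ or misses one of $s,t$. We may therefore assume that $t\notin\Sigma$. There are three paths from $t$ to $\Sigma$, disjoint except at $t$. By Perfect's form of Menger's theorem [19], one of them can be required to begin with the edge $ts$. Let this path end at $p$, and the other two at $q$ and $r$.

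Let $R$ be the union of the paths to $p$ and to $q$. If $p$ and $q$ lie on a common branch path of $\Sigma$, then $R$ can replace the segment between them, contrary to the hypothesis. Suppose that they do not, and that one of them is not a branch vertex. By contracting parts of branch paths, we can move $p$ and $q$ to branch vertices of opposite color classes. Then $R$ can replace the edge between these vertices, which is again a contradiction.

Hence $p$ and $q$ are branch vertices of the same class, and likewise so are $p$ and $r$. But then $t$, with its three paths, can replace a branch vertex of the other class. The resulting subdivision contains $st$, a final contradiction. □

Only the block of $\hat G+st$ containing $st$ carries routes or crowns. We assume that there is a route. Decompose this block into its triconnected components [14], which we call *pieces*. Each piece is a cycle, a set of parallel edges, or a simple 3-connected graph, and the pieces are joined along virtual edges to form a tree. Root the tree at the piece containing $st$. *Mark* the edge $st$ in the root, and in every other piece mark the virtual edge leading to its parent.

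A subdivision of $K_{3,3}$ has all its branch vertices in one 3-connected piece, and it meets the subgraph represented by each virtual edge of that piece in at most a path. Conversely, each virtual edge can be expanded into a path, and the marked edge into a path containing $st$. Hence the network has a crown if and only if some 3-connected piece has a subdivision of $K_{3,3}$ through its marked edge.

Let $J$ be a 3-connected piece. Within $J$ we write $st$ for the marked edge. Let $B$ be a block of the connected graph $J-\{s,t\}$. A vertex of $B$ is an *$s$-attachment* if it is adjacent to $s$ or is a cut vertex of $J-\{s,t\}$. The *$t$-attachments* are defined in the same way.

**Theorem 5.2.** *An undirected network has a feasibility sequence if and only if, in every 3-connected piece $J$, every block $B$ of $J-\{s,t\}$ with at least three vertices has a plane drawing such that*

(i) *all attachments lie on the outer cycle, and*

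(ii) *no four distinct vertices of the outer cycle are alternately $s$-attachments and $t$-attachments.*

*If the network has a feasibility sequence, every drawing that satisfies* (i) *also satisfies* (ii).

**Proof.** By Theorem 4.1 and the discussion above, we must show that $J$ has no crown exactly when its blocks have such drawings.

Suppose that $J$ has no crown. Form $B^+$ from $B$ by adding the edge $st$ and joining $s$ and $t$ to their attachments. If $v\in B$ is a cut vertex of $J-\{s,t\}$, then each component of $J-\{s,t,v\}$ is adjacent to both $s$ and $t$, since $J$ is 3-connected. Contracting the components that miss $B$ into $v$, for every such $v$, shows that $B^+$ is a minor of $J$ retaining $st$. Thus $B^+$ has no crown. In particular (i) implies (ii).

Let $B^*$ be obtained from $B$ by joining one new vertex $z$ to all attachments. It is a minor of $J/st$, so by Lemma 5.1 it has no $K_{3,3}$ minor. It is also 3-connected. Indeed, $B$ is 2-connected, and after two vertices are deleted from $B$, every component contains an attachment, as otherwise those two vertices would separate $J$. A simple 3-connected graph with no $K_{3,3}$ minor is planar or is $K_5$ [9].

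Suppose that $B^*=K_5$. Then $B=K_4$, and all its vertices are attachments. At least two of them are $s$-attachments, since otherwise $t$ and at most one vertex of $B$ would separate the rest of $B$ from $s$. Similarly, at least two are $t$-attachments. So the four vertices can be divided into two $s$-attachments and two $t$-attachments. They alternate on some cycle of $K_4$, which gives a crown in $B^+$. Therefore $B^*$ is planar, and deleting $z$ gives a drawing that satisfies (i).

Conversely, suppose that the drawings exist and that $J$ has a crown $Z,X,Y$. The cycle $Z$ lies in a block $B$. From each of $z_1$ and $z_3$, follow a path through $X$ towards $s$, and stop at the first $s$-attachment of $B$. From $z_2$ and $z_4$, proceed in the same way through $Y$ to $t$-attachments. All four paths stay in $B$, and the first two are disjoint from the last two.

By (ii), we can join $s$ to the ends of the first two paths, join $t$ to the ends of the last two, and add $st$, all without crossings. The resulting planar graph has a crown, and hence a $K_{3,3}$ minor. This is impossible. □

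**Corollary 5.3.** *Whether an undirected network has a feasibility sequence can be decided in $O(N+e)$ steps.*

**Proof.** The pieces and their blocks have linear total size and can be found in linear time [14]. Test each graph $B^*$ for planarity [15], and scan the outer cycle of the resulting drawing of $B$ to check (ii). □

The sequence in Theorem 4.1 may be exponentially long. The decomposition allows us to solve each problem without scanning it. We use the familiar device of replacing a subnetwork by a smaller one with the same cut values (see [5]).

**Corollary 5.4.** *In an undirected network which has a feasibility sequence, $O(N+e)$ arithmetic operations suffice to find a feasible solution, or to prove infeasibility, for any given supplies, demands and capacities.*

**Proof.** It suffices to find a maximum flow in $\hat G$. We use the fact that this takes linear time in a planar network whose source and sink lie on a common face [10, 11].

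First consider a network formed by one block $B$, arcs from $s$ to $s$-attachments, and arcs from $t$-attachments to $t$. Saturate every path $s,v,t$ and delete the exhausted arcs. This lowers all cut capacities by the same amount. The remaining neighbors of $s$ and of $t$ are distinct, so by (ii) they occupy disjoint intervals of the outer cycle. The planar algorithm now applies. It also applies if $B$ is a single edge.

Next consider a 3-connected piece. Let $B$ be an end block, with cut vertex $v$. In the subnetwork on $B\cup\{s,t\}$, let $\alpha$ be the minimum capacity of a cut with $v$ on the source side, and $\beta$ the minimum with $v$ on the sink side. Since $v$ is an attachment of both kinds, each value can be computed as above after adding an arc $(s,v)$ or $(v,t)$ of large capacity.

Suppose that $\alpha\le\beta$; the other case is symmetric. Replace the subnetwork by an arc $(s,v)$ of capacity $\beta-\alpha$. This lowers the minimum cut of the piece by $\alpha$. Solve the smaller problem, and let $d$ be the flow on the new arc.

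Now solve the subnetwork with an extra arc $(v,t)$ of capacity $d$. Its minimum cut is $\min\{\alpha+d,\beta\}=\alpha+d$, and the extra arc is saturated. So the subnetwork can deliver $d$ units to $v$ and $\alpha$ units to $t$, which completes a maximum flow in the piece. Each block is solved at most three times.

Finally, process the tree of pieces from the leaves to the root. In each piece, find a maximum flow in both directions between the ends of the marked edge. This is immediate for cycles and for parallel edges. Use the two values as the capacities of the corresponding virtual edge in the parent. Then return from the root to the leaves, scaling the stored flow of each piece to match the net flow on its virtual edge. The total work is linear. □

## 6. Flows in matroids

We follow [18] for matroid terminology. Let $M$ be a matroid on $E\cup\{\ell\}$, where $\ell$ is not a loop. A *route* is now a set $P\subseteq E$ such that $P\cup\{\ell\}$ is a circuit. Given capacities $U\ge0$ on $E$, a *flow* assigns nonnegative amounts to the routes so that no capacity is exceeded. Its *value* is the sum of these amounts. GREEDY($S$) is defined as before, and $S$ is a *feasibility sequence* if it yields a flow of maximum value for every $U$. In a graphic matroid with $\ell=st$, this is the maximum flow problem in which both directions of an edge share one capacity.

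Suppose that $F\subseteq E$ contains a route. A *cut of $F$* is a minimal subset of $F$ that meets every route contained in $F$. The cuts of $F$ are the sets $X$ for which $X\cup\{\ell\}$ is a cocircuit of $M|(F\cup\{\ell\})$ [16]. A route $P\subseteq F$ is *safe in $F$* if it meets every cut of $F$ exactly once. Define

$$\Phi(P)=\sum_K w(K),$$

where $K$ ranges over the ground sets of the connected components of $M/(P\cup\{\ell\})$.

**Theorem 6.1.** *The following are equivalent:*

(a) *There is a feasibility sequence for $M$ and $\ell$.*

(b) *Every $F\subseteq E$ that contains a route contains one that is safe in $F$.*

(c) *No minor of $M$ containing $\ell$ is isomorphic to $U_{2,4}$, $F_7^*$ or $M(K_{3,3})$.*

(d) *Every ordering of the routes by nonincreasing $\Phi$ is a feasibility sequence.*

The main step is the following lemma. Recall that the *cycles* of a binary matroid are the disjoint unions of circuits. They form a vector space under symmetric difference, which we denote by $+$. Deleting a set retains the cycles that avoid it, and contracting a set removes its elements from every cycle. The cycle space of $F_7^*$ is the row space of the matrix whose columns are the seven nonzero vectors of $\mathrm{GF}(2)^3$.

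**Lemma 6.2.** *Let $M$ be binary and satisfy* (c). *If a route $P\subseteq F$ is not safe in $F$, then some route $Q\subseteq F$ has $\Phi(Q)>\Phi(P)$.*

**Proof.** Put $L=P\cup\{\ell\}$. We follow the proof of Theorem 4.1 in three steps.

*Step 1. Finding crossing ears.* Let $X$ be a cut of $F$ containing distinct elements $f,g\in P$. Put
$$D=(X\cap P)\cup\{\ell\},\qquad M'=M|((F\setminus X)\cup L).$$
Cycles and cocircuits of a binary matroid have even intersection, so every cycle of $M'$ meets $D$ evenly. Consider the bilinear form

$$\langle Z,Z'\rangle=|Z\cap Z'\cap D|\bmod 2$$

on the cycles of $M'$. We have $\langle Z,Z\rangle=\langle L,Z\rangle=0$ for every cycle $Z$. The form is not identically zero. Indeed, by the minimality of $X$ there are routes in $F$ that meet $X$ only in $f$ and only in $g$, and their circuits have product $1$.

Extend $P$ to a basis of $M'$. The fundamental circuits span the cycle space, and $L$ is the fundamental circuit of $\ell$. So two other fundamental circuits $Z$ and $Z'$ have product $1$. Neither contains $\ell$. They divide $L$ into four parts according to membership in $Z$ and $Z'$. Each part meets $D$ in an odd number of elements, and is therefore nonempty. The set $L\cup Z\cup Z'$ has just three elements outside the basis, so the cycles contained in it are spanned by $L$, $Z$ and $Z'$.

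Put $A=Z\setminus L$ and $B=Z'\setminus L$. Both $A\setminus B$ and $B\setminus A$ contain an element outside the basis. If $A\cap B$ were nonempty, the matrix with rows $L,Z,Z'$ would have all seven nonzero columns. Restricting to $L\cup Z\cup Z'$ and contracting all but one element of each type, while keeping $\ell$, would give $F_7^*$. Hence $A$ and $B$ are disjoint. It follows that the only cycles of $M/L$ inside $A\cup B$ are $\emptyset$, $A$, $B$ and $A\cup B$. In particular, $A$ and $B$ are circuits of $M/L$.

*Step 2. The sets $A$ and $B$ lie in different components of $M/L$.* Suppose that a circuit $W$ of $M/L$ meets both. Then $W\setminus(A\cup B)$ is a nonempty disjoint union of circuits $W_i$ of $M/(L\cup A\cup B)$. For each $i$, choose a cycle $Y_i$ of $M/L$ with $Y_i\setminus(A\cup B)=W_i$. Say that a set *splits* $A$ if it contains some but not all elements of $A$, and similarly for $B$.

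Some $Y_i$ splits both $A$ and $B$. Otherwise, by adding $A$ or $B$ where necessary, we could make each $Y_i$ disjoint from $B$ or from $A$. Let $R$ be the sum of those disjoint from $B$, and $R'$ the sum of the others. The cycle $W+R+R'$ lies in $A\cup B$. After adding $A$ to $R$ and $B$ to $R'$ if necessary, we have $W=R+R'$. The cycles $R$ and $R'$ are disjoint, and they contain the nonempty sets $W\cap A$ and $W\cap B$ respectively. This is impossible, since $W$ is a circuit.

Take a $Y_i$ that splits both, and a cycle $Y$ of $M$ with $Y\setminus L=Y_i$. The cycles of $M$ inside $L\cup A\cup B\cup W_i$ are spanned by $L,Z,Z',Y$. In the matrix with these four rows, we can select the following nine columns:

$$
\begin{array}{ll}
\text{from }A: & (0,1,0,0),\ (0,1,0,1);\\
\text{from }B: & (0,0,1,0),\ (0,0,1,1);\\
\text{from }W_i: & (0,0,0,1);\\
\text{from }L: & (1,j,k,y_{jk})\quad\text{for } j,k\in\{0,1\}.
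\end{array}
$$

For $j=k=0$ we select $\ell$. Restrict to $L\cup A\cup B\cup W_i$ and contract the elements not selected. Adding $L$, $Z$ or $Z'$ to $Y$ only permutes the first five columns, and it adds $1$, $j$ or $k$ to $y_{jk}$. We may therefore assume that either $y_{jk}=jk$ for all $j,k$, or $y_{jk}=0$ for all $j,k$.

In the first case the minor is $M(K_{3,3})$. To check this, take the color classes $\{p_1,p_3,r\}$ and $\{p_2,p_4,q\}$, with $\ell=p_4p_1$. The cycles

$$L=p_1p_2p_3p_4,\qquad Z=p_1p_2p_3q,\qquad Z'=p_2p_3p_4r,\qquad Y=p_2p_3qr$$

form a basis of the cycle space and give exactly these columns.

In the second case, delete the element with column $(0,1,0,1)$. The remaining cycles are spanned by $L$, $Z+Y$ and $Z'$. The matrix with these three rows has all seven nonzero columns, which gives an $F_7^*$ minor containing $\ell$. Both cases contradict (c).

*Step 3. Rerouting.* Let $K_A$ and $K_B$ be the components of $M/L$ containing $A$ and $B$. By symmetry, assume that $|K_A|\le|K_B|$. Put $T=L\cap Z$ and $L'=L+Z$. The only nonempty cycles in $L\cup Z$ are $L$, $Z$ and $L'$, and $L'$ avoids the nonempty set $T$. Hence $L'$ is a circuit, and $Q=L'\setminus\{\ell\}$ is a route contained in $F$.

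We have $(M/L')/T=(M/L)/A$. Thus every component of $M/L$ other than $K_A$ is a connected minor of $M/L'$, and so lies within one component of $M/L'$. Furthermore, the nonempty cycles of $M/L'$ inside $B\cup T$ are

$$T,\qquad B\cup(T\cap Z'),\qquad B\cup(T\setminus Z').$$

The sets $B$, $T\cap Z'$ and $T\setminus Z'$ are nonempty, so all three cycles are circuits. Consequently $K_B\cup T$ lies within one component of $M/L'$. As in (5),

$$\Phi(Q)-\Phi(P)\ge w(K_B\cup T)-w(K_B)-w(K_A)>0.\qquad\square$$

**Proof of Theorem 6.1.** Clearly (d) implies (a).

Assume (a), and let $P$ be the first route of the sequence that is contained in $F$. Suppose that a cut $X$ of $F$ contains two elements $f,g$ of $P$. Give capacity $1$ to $X\cap P$, capacity $2$ to $F\setminus X$, and capacity $0$ to all other elements. The algorithm sends one unit along $P$, and this blocks every route. However, there are routes in $F$ that meet $X$ only in $f$ and only in $g$, and together they carry two units. This contradiction proves (b).

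Assume (b), and let $M_0=(M|(F\cup\{\ell\}))/I$ be one of the three minors in (c). Then $F$ contains a route, and hence a safe route $P$. Every cocircuit of $M_0$ is a cocircuit of $M|(F\cup\{\ell\})$, and $(P\cup\{\ell\})\setminus I$ is a union of circuits of $M_0$. So $M_0$ has a circuit through $\ell$ that meets every cocircuit through $\ell$ in at most two elements.

This is false in $U_{2,4}$ and in $F_7^*$, where every circuit has at least three elements and is itself a cocircuit. For $K_{3,3}$, let the color classes be $\{s,q,q'\}$ and $\{t,p,p'\}$, with $\ell=st$. By symmetry, we may assume that the circuit contains $ts$, $sp$ and $pq$. All three edges lie in the bond with sides $\{s,p',q\}$ and $\{t,q',p\}$. This proves (c).

Finally, assume (c). We may suppose that $M$ is connected, since components not containing $\ell$ only add a constant to $\Phi$. By Bixby's theorem [4], every element of a connected nonbinary matroid lies in a $U_{2,4}$ minor. Hence $M$ is binary.

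Let $\mu(U)$ be the minimum capacity of a set that meets every route. No flow has value greater than $\mu(U)$. Run the algorithm with an ordering by nonincreasing $\Phi$. Suppose that $P$ receives $\delta>0$ at a step when the remaining capacities have support $F$. Then $P$ is the first route contained in $F$, so it is safe in $F$ by Lemma 6.2.

For capacities that vanish outside $F$, the number $\mu$ is the minimum capacity of a cut of $F$. The step lowers the capacity of each such cut by exactly $\delta$, and so it lowers $\mu$ by $\delta$. At the end all routes are blocked and $\mu=0$. The value of the flow therefore equals the initial value of $\mu$, which proves (d). □

Cographic matroids have none of the three minors. For them the routes are the minimal edge cuts between two vertices, and greedy packing of such cuts is the principle behind Dijkstra's algorithm.

More generally, let $A$ be a totally unimodular matrix with columns indexed by $E\cup\{\ell\}$, where column $\ell$ is nonzero. For each route $P$ of its column matroid, there is a unique $\{0,\pm1\}$-vector $z^P$ with support $P\cup\{\ell\}$ such that $Az^P=0$ and $z^P_\ell=1$. Let $\delta_P$ be the amount that GREEDY($S$) assigns to $P$.

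**Corollary 6.3.** *For totally unimodular $A$, there is an order $S$ such that $\sum_P\delta_Pz^P$ solves*

$$\max\{x_\ell : Ax=0,\ |x_f|\le U_f\ \text{ for all } f\in E\}$$

*for every $U\ge0$ if and only if $\ell$ lies in no $M(K_{3,3})$ minor of the column matroid of $A$.*

**Proof.** Every flow gives a feasible vector $x$ of the same value. Conversely, a feasible $x$ with $x_\ell\ge 0$ is a nonnegative combination of $\{0,\pm1\}$ circuit vectors that agree with it in sign. Those containing $\ell$ form a flow of value $x_\ell$. So the two problems have the same optimum. The matroid is regular and hence has no $U_{2,4}$ or $F_7^*$ minor. Now apply Theorem 6.1. □

## 7. Concluding remarks

We have answered the question of Adler, Hoffman and Shamir on capacities for feasibility sequences in undirected networks. The answer parallels the uncapacitated theory: there is a local condition on the sequence, a forbidden structure, an explicit order, and a linear time solution of each problem. Table 1 summarizes the existence results.

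**Table 1.** Obstructions to feasibility sequences

| Setting | Data that vary | Obstruction |
|---|---|---|
| Transportation graphs [1] | supplies, demands | chordless cycle of length at least six |
| Undirected networks, fixed terminals | supplies, demands, capacities | subdivision of $K_{3,3}$ through $st$ |
| Undirected networks, arbitrary terminals | supplies, demands, capacities | cycle of length at least four |
| Matroids | capacities | $U_{2,4}$, $F_7^*$ or $M(K_{3,3})$ minor containing $\ell$ |

Other parts of their question remain open.

(1) Which directed networks have a feasibility sequence? Theorem 3.2 characterizes the sequences, and it is sufficient that the underlying undirected network have no crown. This is not necessary, since the orientation may destroy the routes of a crown. We know no polynomial test, even for acyclic networks.

(2) Given the costs, can the existence of an optimality sequence be decided in polynomial time, at least in undirected networks?

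(3) Which networks have a feasibility sequence when the capacities are fixed and only the supplies and demands vary?
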